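# Exact Confidence Intervals for Demand Prediction under Greedy Contextual Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers often fit a demand model and charge the price that is optimal for the fit, without experimenting. We ask whether the resulting data support accurate confidence intervals for the demand function. We consider linear demand with i.i.d. covariates and Gaussian noise, at almost every parameter value. The usual justification of classical inference fails here: the Fisher information for the price sensitivity is not within a bounded factor of any deterministic sequence. We prove that the studentized least-squares estimate is nevertheless asymptotically standard normal. Wald's point-wise and uniform intervals are therefore asymptotically exact without de-biasing, and the point-wise intervals cannot be shortened. The proof identifies the limit law of the learning process. Information stays constant on long plateaus and is then abruptly squared, up to i.i.d. factors given by Brownian local time. Each jump draws a new, independent Wald statistic.

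## 1. Introduction

A seller who learns demand while setting prices needs to know how accurate the fitted demand curve is. Each price depends on earlier sales, so classical intervals have no automatic justification. Wang, Chen, Chang and Ge (2020) raised this problem for contextual dynamic pricing. They showed by simulation that Wald's intervals can under-cover. They also proposed a de-biased replacement, assuming that arriving customers supply information in every parameter direction whatever prices are charged.

That assumption fails in the most basic model of the field, which is the subject of this paper. In period $t$ the seller observes a context $x_t\in\mathbb R^d$, posts a price $p_t$, and sees the demand
$$y_t=f(p_t,x_t;\theta_0)+\xi_t,\qquad f(p,x;\theta)=x^\top\mu-\beta p,\qquad \theta=(\mu,\beta).\tag{1}$$
Sales can feed back into later prices and into later arrivals. We take arrivals to be i.i.d. and study price feedback in its purest form, in which every price is determined by the current fit.

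### 1.1. Our contribution: exact inference without exploration or stability

We prove three results at every fixed $\theta_0$ outside a Lebesgue-null set. Let $J_T$ be the observed information for $\beta_0$.

1. **Normality without stability** (Theorem 1). The studentized estimation error converges to a standard normal vector. Yet $|\log(J_T/c_T)|\to\infty$ in probability for *every* deterministic sequence $c_T$.
2. **The limit law of greedy learning** (Theorem 2). The plateau values of $J_t$ asymptotically satisfy $\log j_{k+1}=2\log j_k+E_k$, where the $E_k$ are i.i.d. with an explicit law.
3. **Exact and efficient intervals** (Theorem 3). Wald's point-wise intervals, and uniform bands whose width varies with $(p,x)$, have limiting coverage $1-\alpha$. Any point-wise interval that is shorter by a constant factor under-covers.

### 1.2. The greedy policy

We study the $\varepsilon$-greedy policy with $\varepsilon=0$. Fix $\lambda>0$ and a parameter set $\Theta$. The seller computes
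$$\tilde\theta_t=\arg\min_{\theta\in\Theta}\sum_{s\le t}(y_s-f(p_s,x_s;\theta))^2+\lambda\|\theta\|^2,\qquad \gamma_t=\frac{\tilde\mu_t}{2\tilde\beta_t},\tag{2}$$
and posts $p_{t+1}=x_{t+1}^\top\gamma_t$, which maximizes the fitted revenue. The optimal pricing rule is $\gamma^*=\mu_0/(2\beta_0)$.

### 1.3. Related works

Lai and Wei (1982) proved that Wald's intervals are valid when the design is *stable*, meaning that its Gram matrix is asymptotically deterministic. Recent work verifies stability for particular algorithms (Khamaru and Zhang 2024) or requires it only along the target direction (Shen et al. 2026). Another line of work changes the estimator (Deshpande et al. 2018, Wang et al. 2020, Khamaru et al. 2021). We keep the classical estimator and prove that stability fails for the target itself.

Woodroofe (1989) studied coverage averaged over a prior. Such averages do not determine coverage at a fixed parameter. The closest result in spirit is that of Liu (2026), who obtains a chi-square limit for the least-squares self-tuning regulator. That is a tracking problem with different dynamics.

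Without covariates, greedy pricing can fail to learn (Lai and Robbins 1982, den Boer and Zwart 2014, Keskin and Zeevi 2014). Qiang and Bayati (2016) showed that covariates repair this when expected demand at an incumbent price is known. We assume no such knowledge, so the limiting design is singular.

Our proofs borrow the Bayesian embedding of Sternby (1977) and Kumar (1990), and the use of information as a clock from Lai and Siegmund (1983). The passage from additive functionals to local time follows the martingale method of Papanicolaou, Stroock and Varadhan (1977).

### 1.4. Notations and paper organization

We write $\Delta a_t=a_t-a_{t-1}$ and let $\mathcal F_t$ be the history through period $t$. The relations $a_t\lesssim b_t$ and $a_t=\tilde O(b_t)$ mean that, almost surely, $\|a_t\|\le b_t\log^c t$ for all large $t$, with an absolute constant $c$. Other constants $c,C$ may depend on the model.

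Section 2 lists the assumptions, and Section 3 explains why existing arguments do not apply. Section 4 contains the main results and Section 5 concludes. Four supporting lemmas are proved in the supplement.

## 2. Models and Assumptions

### 2.1. Assumptions on the demand model

- **(A1)** $\Theta\subset\mathbb R^d\times(0,\infty)$ is compact and convex, and $\theta_0$ is in its interior.
- **(A2)** $x^\top\mu/(2\beta)\in[p_{\min},p_{\max}]\subset(0,\infty)$ for all $\theta\in\Theta$ and all $x$ in the context set $\mathcal X$.

These conditions make every greedy price feasible. "Almost every $\theta_0$" refers to Lebesgue measure on the interior of $\Theta$.

### 2.2. Assumptions on the noise and the contexts

- **(B1)** The $\xi_t$ are i.i.d. $\mathcal N(0,\nu^2)$ and independent of the contexts.
- **(B2)** The $x_t$ are i.i.d. in a compact set $\mathcal X$, with first coordinate $1$ and $\Sigma=\mathbb E[x_tx_t^\top]\succ0$. Moreover $d\ge2$.

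Thus there is at least one covariate, which need not affect demand.

In the proofs we divide demand by $\nu$ and replace $x$ by $\Sigma^{-1/2}x$. This leaves prices unchanged and gives $\nu=1$ and $\Sigma=I$. The ridge matrix becomes a positive definite matrix $G_0=\mathrm{diag}(V_0,J_0)$, and some fixed vector $u_0$ satisfies $u_0^\top x\equiv1$.

## 3. Limitation of Existing Approaches

Let $\phi(p,x)=(x,-p)$, $\phi_t=\phi(p_t,x_t)$ and $G_t=G_0+\sum_{s\le t}\phi_s\phi_s^\top$, where $G_0=\lambda I$ in the original coordinates. The unconstrained estimate is $\hat\theta_t=G_t^{-1}\sum_{s\le t}\phi_sy_s$. Regressing past prices on contexts gives
$$V_t=V_0+\sum_{s\le t}x_sx_s^\top,\qquad \bar\gamma_t=V_t^{-1}\sum_{s\le t}x_sp_s,\qquad J_t=J_0+\sum_{s\le t}p_s^2-\bar\gamma_t^\top V_t\bar\gamma_t.\tag{3}$$
We split the estimation error into
$$b_t=\hat\beta_t-\beta_0,\qquad \eta_t=\hat\mu_t-\mu_0-b_t\bar\gamma_t,\qquad\text{and put}\quad W_t=\sqrt{J_t}\,b_t/\nu.\tag{4}$$
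Block inversion gives $G_t^{-1}=\mathrm{diag}(V_t^{-1},0)+J_t^{-1}(\bar\gamma_t,1)(\bar\gamma_t,1)^\top$. With $\hat\sigma_{px}^2=\nu^2\phi(p,x)^\top G_T^{-1}\phi(p,x)$, Wald's statistic is therefore
$$\frac{f(p,x;\hat\theta_T)-f(p,x;\theta_0)}{\hat\sigma_{px}}=\frac{x^\top\eta_T-(p-x^\top\bar\gamma_T)b_T}{\nu\sqrt{x^\top V_T^{-1}x+(p-x^\top\bar\gamma_T)^2/J_T}}.\tag{5}$$

Under (2), $\phi_t$ is orthogonal to $(\gamma_{t-1},1)$. Its conditional second moment is thus singular in every period, which violates Assumption (D1) of Wang et al. (2020). All information about $\beta_0$ comes from revisions of the pricing rule, and these revisions are caused by the same noise that forms $b_T$. Stability would require $1/J_T$, a diagonal entry of $G_T^{-1}$, to be asymptotically deterministic. Theorem 1(b) rules this out.

## 4. Main Algorithm and Analysis

> **Algorithm 1.**
> 1. Compute $\hat\theta_T$ and $G_T$ from the sales data.
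> 2. *Point-wise interval:* report $f(p,x;\hat\theta_T)\pm z_{\alpha/2}\hat\sigma_{px}$, where $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.
> 3. *Uniform band:* report $f(p,x;\hat\theta_T)\pm s_\alpha\hat\sigma_{px}$. Here $s_\alpha$ is the $(1-\alpha)$-quantile of $\sup_{p\in[p_{\min},p_{\max}],\,x\in\mathcal X}|\phi(p,x)^\top\chi|/\hat\sigma_{px}$ for $\chi\sim\mathcal N(0,\nu^2G_T^{-1})$.

This is the procedure one would use if all prices had been fixed in advance. It is justified by the following theorem.

**Theorem 1.** *Under the assumptions of Section 2, for almost every $\theta_0$, the following hold as $T\to\infty$.*

*(a) $(\nu^{-1}V_T^{1/2}\eta_T,\,W_T)\overset d\to\mathcal N(0,I_{d+1})$.*

*(b) For every deterministic sequence $c_T>0$, $|\log(J_T/c_T)|\to\infty$ in probability.*

*(c) For every such sequence and every $z$, $\Pr[W_T\le z,\ J_T\le c_T]-\Phi(z)\Pr[J_T\le c_T]\to0$.*

Part (c) says that coverage is also correct separately among runs with long and with short intervals for $\beta_0$.

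The intuition is as follows. When information is $j$, the seller settles on a slightly wrong pricing rule which the data keep confirming. Noise in the covariate coefficients perturbs this rule until it escapes, at a random time $\tau$ of order $j^3$. The contrast between the old and new prices then raises information to order $j^2$. The time $\tau$ depends on the components of $\sum x_t\xi_t$ orthogonal to $\gamma^*$, whereas the new estimation error depends on the component along $\gamma^*$. These components are asymptotically independent.

Section 4.1 gives rough bounds on the sample path. Section 4.2 analyzes one plateau and the jump that ends it. Section 4.3 iterates this analysis, and Section 4.4 treats the intervals.

### 4.1. Analysis of the least-squares recursion

Define
$$D_t=\gamma_t-\bar\gamma_t,\quad Z_t=2\tilde\beta_tD_t,\quad e_t=x_t^\top D_{t-1},\quad \bar e_t=\frac{e_t}{1+x_t^\top V_{t-1}^{-1}x_t},\quad \kappa_t=V_t^{-1}x_t,$$
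$$M_t=\sum_{s\le t}x_s\xi_s,\qquad \tilde\xi_t=\xi_t-x_t^\top\eta_{t-1},\qquad \epsilon_t=y_t-\phi_t^\top\hat\theta_{t-1}=\tilde\xi_t+b_{t-1}e_t.$$
Let $\Gamma=\|\gamma^*\|$, $u=\gamma^*/\Gamma$ and $\Pi=I-uu^\top$. Put $z_t=u^\top Z_t$ and $r_t=\Pi Z_t$.

The normal equations give $\eta_t=V_t^{-1}(M_t-V_0\mu_0)$ and, for every $\gamma$,
$$J_0+\|\gamma\|_{V_0}^2+\sum_{s\le t}(p_s-x_s^\top\gamma)^2=J_t+\|\gamma-\bar\gamma_t\|_{V_t}^2.\tag{6}$$
In particular, $\|\bar\gamma_t-\bar\gamma_s\|_{V_s}^2\le J_t$ for $s\le t$. The update $\Delta\hat\theta_t=G_t^{-1}\phi_t\epsilon_t$ and the Sherman–Morrison formula give
$$\Delta\bar\gamma_t=\kappa_te_t,\quad \Delta J_t=e_t\bar e_t,\quad \Delta\eta_t=\kappa_t\tilde\xi_t,\quad \Delta(J_tb_t)=-\bar e_t\tilde\xi_t,\quad \Delta b_t=-\bar e_t\epsilon_t/J_t.\tag{7}$$
While the constraint in (2) is inactive, $Z_t=\hat\mu_t-2\hat\beta_t\bar\gamma_t$ and $\phi_t^\top\hat\theta_{t-1}=\hat\beta_{t-1}p_t$. Hence
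$$Z_t=\eta_t-b_t\gamma^*-(2\beta_0+b_t)(\bar\gamma_t-\gamma^*),\qquad \Delta Z_t=\kappa_t(\epsilon_t-x_t^\top Z_{t-1})-\bar\gamma_t\Delta b_t,\tag{8}$$
$$X_t:=\sum_{s\le t}(y_s-\hat\beta_tp_s)=u_0^\top V_tZ_t,\qquad \Delta X_t=g_t\epsilon_t,\qquad g_t:=1+\frac{\bar e_t}{J_t}\sum_{s\le t}p_s.\tag{9}$$

We use the following inequality (Abbasi-Yadkori et al. 2011, Theorem 1). Let $\omega_s$ be conditionally 1-sub-Gaussian martingale differences, let $c_s$ be predictable vectors, and let $C_t=C_0+\sum_{s\le t}c_sc_s^\top$ with $C_0\succ0$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s\le t}c_s\omega_s\Big\|^2_{C_t^{-1}}\le\log\frac{\det C_t}{\delta^2\det C_0}.$$
It follows that almost surely, for large $t$,
$$\|V_t-tI\|\lesssim\sqrt t,\qquad \|\hat\theta_t-\theta_0\|_{G_t}^2=\|\eta_t\|_{V_t}^2+J_tb_t^2\le C\log t.\tag{10}$$
Consequently $\bar\gamma_t$ and $Z_t$ are bounded, $J_t\le Ct$, and
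$$\eta_t=M_t/t+\tilde O(1/t),\qquad \|\gamma_t-\gamma^*\|^2\le C\log t/J_t,\qquad \sum_{s\le t}\big[(\epsilon_s-\xi_s)^2+(\tilde\xi_s-\xi_s)^2\big]\lesssim1.$$

Now apply the scalar inequality with a union bound over starting points. For weights $c_s$ of polynomial size that are determined before $\xi_s$, and for all $a<t$,
$$\Big|\sum_{a<s\le t}c_s\epsilon_s\Big|+\Big|\sum_{a<s\le t}c_s\tilde\xi_s\Big|\lesssim\Big(1+\sum_{a<s\le t}c_s^2\Big)^{1/2},\qquad \sum_{a\le s<t}\|Z_s\|^2\lesssim1+J_t-J_a.\tag{11}$$
The second bound uses the martingale differences $e_s^2-\|D_{s-1}\|^2$. Such bounds also hold simultaneously for polynomially many sequences.

**Lemma 1.** *For almost every $\theta_0$, almost surely $J_t\to\infty$ and $\hat\theta_t\to\theta_0$. In particular, (8) and (9) hold for all large $t$.*

**Lemma 2.** *For almost every $\theta_0$:*

*(a) $\sum_{s<t}\|Z_s\|\lesssim J_t^{3/2}$;*

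*(b) $t^{1/3}\lesssim J_t\lesssim t^{2/3}$;*

*(c) $t\,r_t=\Pi\big(M_t-\sum_{s<t}M_s/s\big)+\tilde O(t^{1/3})$.*

**Lemma 3.** *For almost every $\theta_0$, $\ t\|Z_t\|\lesssim A_t:=\sqrt t+\sum_{s\le t}\sqrt s/J_{s-1}^2$.*

Call a time $t$ **resting** if
$$t=\lceil J_t^{7/3}\rceil,\qquad \|Z_t\|\le J_t^{-0.56},\qquad |W_t|\ge\log^{-2}t.$$
Such a time lies well inside a plateau. The particular exponents are chosen for convenience.

**Lemma 4.** *For almost every $\theta_0$, there are stopping times $\sigma_0^{(n)}\in[n,n^{21}]$ that are resting with probability tending to one.*

From now on we fix a $\theta_0$ for which Lemmas 1–4 hold.

### 4.2. Analysis of one epoch

Let $\mathsf B$ be a standard Brownian motion on $[1,\infty)$ with $\mathsf B(1)=0$. For $w\ne0$ define
$$Y(v)=\mathsf B(v)-w(v-1),\qquad L(v)=|Y(v)|-\int_1^v\mathrm{sgn}(Y)\,dY,\qquad \mathcal I=\int_1^\infty v\,dL(v).$$
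Thus $L$ is the local time of $Y$ at zero, and $L(\infty)$ is exponential with mean $1/|w|$. By scaling, the last zero of $Y$ is at $1+O_P(w^{-2})$. Let $\mathsf R$ be an independent standard Brownian motion in $\mathbb R^{d-1}$, and put
$$H=\int_0^1\|\mathsf R(s)\|\,\frac{ds}s.$$

**Proposition 1.** *Let $\sigma=\sigma^{(n)}\ge n$ be finite stopping times that are resting with probability tending to one. Put $j=J_\sigma$ and $w=W_\sigma$. There are finite stopping times $\sigma^+>\sigma$, also resting with probability tending to one, and a realization of the model with $\mathsf B$ independent of $\mathcal F_\sigma$, such that the following limits hold in probability.*

*(a) $\log J_{\sigma^+}/\log j\to2$. Given $(\mathcal F_\sigma,\mathsf B)$, the conditional law of*
$$\Big(\frac{J_{\sigma^+}}{(2\pi\beta_0\,j\,w\,\mathcal I)^2},\ W_{\sigma^+}\Big)$$
*converges weakly to the law of $(H^{-2},N)$, where $N\sim\mathcal N(0,1)$ is independent of $H$.*

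*(b) Suppose $\log|w|$ is tight and $\varepsilon_n\to0$. Then $(J_t/j,\,W_t-w)\to(1,0)$ uniformly on $[\sigma,\varepsilon_nj^3]$, and $(J_t/J_{\sigma^+},\,W_t-W_{\sigma^+})\to(1,0)$ uniformly on $[j^3/\varepsilon_n,\sigma^+]$.*

*Proof.* In this proof, $\lesssim$ and $\tilde O$ hide powers of $\log j$. They hold with probability tending to one, uniformly over the stated range of times. Martingales are bounded through their predictable variation by Lenglart's inequality.

Let $K=\log^6j$ and $\tau=\min\{t:J_t\ge Kj\}$. By Lemma 2,
$$\tau\lesssim j^3,\qquad \sum_{s<\tau}\|Z_s\|\lesssim j^{3/2}.$$
For $\sigma\le t\le\tau$, identity (6) gives $\|\bar\gamma_t-\bar\gamma_\sigma\|\lesssim(j/\sigma)^{1/2}\le j^{-2/3}$. Using (8) first at $\sigma$ and then at $t$, we obtain
$$\bar\gamma_t-\gamma^*=-\frac{b_\sigma}{2\beta_0}\gamma^*+\tilde O(j^{-0.56}),\qquad z_t=-\Gamma(b_t-b_\sigma)+\tilde O(j^{-0.56}).\tag{12}$$

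**Step 1: two independent sources of noise.** Call $t\in(\sigma,\tau]$ *active* if $\|Z_{t-1}\|>j^{-2/3}$ and $e_t\ne0$. All other periods are inactive. Set
$$v_t=1+j^{-1}\sum_{\text{active }s\le t}\bar e_s^2.$$
Take an i.i.d. sequence $(x_t',\xi_t')_{t\ge1}$ with the law of $(x_1,\xi_1)$, and a Brownian motion $\mathsf B$, independent of each other and of $\mathcal F_\sigma$. Generate each period $t>\sigma$ as follows. Put $x_t=x_t'$. If $t$ is inactive, put $\xi_t=\xi_t'$. If $t$ is active, define $\xi_t$ by
$$-\bar e_t\xi_t/\sqrt j=\mathsf B(v_t)-\mathsf B(v_{t-1}).$$
Activity and $v_t$ are determined before $\xi_t$. By the strong Markov property, this construction has the correct law.

Let $M_t'=\sum_{s\le t}x_s'\xi_s'$ and $R_t=\Pi(M_t'-\sum_{s<t}M_s'/s)$. There are $\tilde O(j^{13/6})$ active periods, and $\sigma=\lceil j^{7/3}\rceil$. Hence, using Lemma 2(c),
$$\sup_t\|M_t-M_t'\|\lesssim j^{7/6},\qquad t\,r_t=R_t+\tilde O(j^{7/6})\quad(\sigma\le t\le\tau).\tag{13}$$

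**Step 2: the slope estimate in information time.** On $(\sigma,\tau]$ we have
$$\sum_{\text{inactive}}e_s^2\lesssim j^{-2/3}j^{3/2}=j^{5/6},\qquad \sum|e_s|\,\|\eta_{s-1}\|\lesssim j^{3/2}\sigma^{-1/2}\le j^{1/3}.$$
Also $\bar e_s=e_s(1+O(1/\sigma))$. So (7) yields
$$J_t/j=v_t+\tilde O(j^{-1/6}),\qquad J_tb_t/\sqrt j=w+\mathsf B(v_t)+\tilde O(j^{-1/12}).\tag{14}$$
With $\zeta(v)=Y(v)/v$, this gives $\sqrt j\,b_t=w+\zeta(v_t)+\tilde O(j^{-1/12})$. Since $\Delta v_t\le C/j$, the process $\zeta$ moves by $\tilde O(j^{-1/2})$ within one step.

Now compare
$$\sqrt j\,\Delta b_s=\frac j{J_s}\frac{\Delta(J_sb_s)}{\sqrt j}-\sqrt j\,b_{s-1}\frac{\Delta J_s}{J_s}\qquad\text{with}\qquad d\zeta=\frac{d\mathsf B}v-(w+\zeta)\frac{dv}v.$$
Inactive periods and the terms involving $\eta$ were bounded above. In active periods the coefficients agree up to $\tilde O(j^{-1/12})$. Thus, for bounded $c_s$ determined before $\xi_s$, and with $c(v)=c_s$ on $(v_{s-1},v_s]$,
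$$\sqrt j\sum_{\sigma<s\le t}c_s\Delta b_s=\int_1^{v_t}c\,d\zeta+\tilde O(j^{-1/12}).\tag{15}$$

**Step 3: calendar time is measured by local time.** For $\sigma\le s\le\tau$, let $s^-=\sigma\lfloor s/\sigma\rfloor$ and
$$\rho_s=\|r_{s^-}\|+j^{4/3}/s^-.$$
By (13) and the increment bounds for $M'$, we have $\|r_s\|\lesssim s^{-1/2}$ and $\|r_s-r_{s^-}\|\lesssim j^{7/6}/s$. The sequence $\rho_s$ is constant on each of $\tilde O(j^{2/3})$ blocks of length $\sigma$. Therefore
$$0\le\rho_s-\|r_s\|\le\frac{3j^{4/3}}s,\qquad \rho_s\lesssim j^{-1},\qquad \sum\rho_s\lesssim j^{3/2},\qquad \sum|\Delta\rho_s|\lesssim j^{-5/6}.\tag{16}$$

Consider the function $F(z,\rho)=z\arctan(z/\rho)-\frac\rho2\log(1+z^2/\rho^2)$. Its derivatives are
$$F_z=\arctan(z/\rho),\qquad F_{zz}=\frac\rho{z^2+\rho^2},\qquad F_\rho=-\tfrac12\log(1+z^2/\rho^2).$$
In our range, $|F_\rho|\lesssim1$ and $|F-\frac\pi2|z||\lesssim\rho$. Taylor's formula, with $z_s^*$ between $z_{s-1}$ and $z_s$, gives
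$$\Lambda_t:=\frac12\sum_{\sigma<s\le t}F_{zz}(z_s^*,\rho_{s-1})(\Delta z_s)^2=\frac\pi2(|z_t|-|z_\sigma|)-\sum_{\sigma<s\le t}F_z(z_{s-1},\rho_{s-1})\Delta z_s+\tilde O(j^{-5/6}).\tag{17}$$
We evaluate the two sides separately.

*Left side.* Let $q_s=(z_{s-1}^2+\rho_{s-1}^2)^{1/2}$. Then $\|Z_{s-1}\|\le q_s$ and $1/s\le q_sj^{-4/3}$. By (7), (8) and (12),
$$\Delta z_s=\frac{\Gamma\,(x_s^\top Z_{s-1})\,\xi_s}{2\beta_0J_{s-1}}+\tilde O(q_sj^{-4/3}).$$
In particular $|\Delta z_s|\lesssim q_s/j$. So the $s$-th term of $\Lambda_t$ equals
$$\frac{\Gamma^2\rho_{s-1}(x_s^\top Z_{s-1})^2\xi_s^2}{8\beta_0^2J_{s-1}^2q_s^2}+\tilde O(\rho_{s-1}j^{-7/3}).$$
Replacing $(x_s^\top Z_{s-1})^2\xi_s^2$ by its conditional mean $z_{s-1}^2+\|r_{s-1}\|^2$ leaves a martingale with variation $\tilde O(j^{-7/2})$. Moreover, whenever $\rho\ge\|r\|$,
$$\Big|\rho\,\frac{z^2+\|r\|^2}{z^2+\rho^2}-\|r\|\Big|\le\rho-\|r\|.$$
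By (16), it follows that
$$\Lambda_t=\frac{\Gamma^2}{8\beta_0^2}\sum_{\sigma\le s<t}\frac{\|r_s\|}{J_s^2}+\tilde O(j^{-2/3}).$$

*Right side.* By (12) and (14), $\sqrt j\,z_t=-\Gamma\zeta(v_t)+\tilde O(j^{-0.06})$. The part of $\Delta z_s$ involving $\kappa_s$ in (8) contributes $\tilde O(\sigma^{-1/2}+j^{3/2}/\sigma)=\tilde O(j^{-5/6})$ to the sum in (17). To the remaining part, apply (15) with $c_s=-F_z(z_{s-1},\rho_{s-1})\,u^\top\bar\gamma_s$.

Where $|\zeta(v)|\ge j^{-1/20}$, we have $c(v)=\frac\pi2\Gamma\,\mathrm{sgn}\,\zeta(v)+\tilde O(j^{-0.45})$. The remaining $v\le K+1$ have Lebesgue measure $\tilde O(j^{-1/20})$, because the density of $Y(v)$ is at most $(v-1)^{-1/2}$. Since $d|\zeta|-\mathrm{sgn}(\zeta)\,d\zeta=dL/v$, we obtain
$$\sqrt j\,\Lambda_t=\frac\pi2\Gamma\int_1^{v_t}\frac{dL(v)}v+\tilde O(j^{-1/40}).$$

Equate the two evaluations and sum by parts against the increasing sequence $J_s^2$. With (13) and (14) this gives, for $\sigma\le t\le\tau$,
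$$\sum_{s<t}\frac{\|R_s\|}s=\frac{4\pi\beta_0^2}\Gamma\,j^{3/2}\Big(\int_1^{v_t}v\,dL(v)+\tilde O(j^{-1/40})\Big).\tag{18}$$
The added terms with $s<\sigma$ contribute only $\tilde O(j^{7/6})$.

**Step 4: the law of the escape time.** We have $v_\tau\ge K-1$ and $Kw^2\to\infty$. So $v_\tau$ exceeds the last zero of $Y$ with probability tending to one. Then $L(\infty)\le\mathcal I\le KL(\infty)$, which gives $1\lesssim\mathcal I\lesssim1$.

Put $a=4\pi\beta_0^2j^{3/2}\mathcal I/\Gamma$. By (18),
$$a^{-1}\sum_{s<\tau}\|R_s\|/s\to1.$$
The scale $a$ is a function of $(\mathcal F_\sigma,\mathsf B)$ and is therefore independent of $M'$. Conditionally on $(\mathcal F_\sigma,\mathsf B)$, Donsker's theorem shows that $M'_{\lfloor a^2\cdot\rfloor}/a$ converges to a standard Brownian motion $\mathsf M$ in $\mathbb R^d$. Jointly with this,
$$a^{-1}\sum_{s<a^2t}\frac{\|R_s\|}s\ \overset d\to\ \mathcal H(t):=\int_0^t\|\mathsf R(s)\|\frac{ds}s,\qquad \mathsf R(t):=\Pi\Big(\mathsf M(t)-\int_0^t\mathsf M(s)\frac{ds}s\Big).$$
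The singularities at zero are harmless, since times below $\varepsilon a^2$ contribute $O(\sqrt\varepsilon)$ in expectation.

A covariance calculation shows that $\mathsf R$ is a standard Brownian motion in $u^\perp$. It is independent of $u^\top\mathsf M$. The function $\mathcal H$ is continuous, strictly increasing and unbounded, and Brownian scaling gives $\mathcal H^{-1}(1)\overset d=H^{-2}$. Using (13), we conclude that, conditionally on $(\mathcal F_\sigma,\mathsf B)$,
$$\big(\tau/a^2,\ u^\top M_\tau/\sqrt\tau\big)\overset d\to(H^{-2},N),\qquad N\text{ independent of }H.\tag{19}$$
Also $\|M_\tau\|=O_P(\sqrt\tau)$ and $j^3\lesssim\tau$.

**Step 5: after the escape.** Let $\delta=\bar\gamma_\tau-\gamma^*$. By (12),
$$\delta=-\frac{w\Gamma}{2\beta_0\sqrt j}\,(u+o_P(1)).$$
For $t\ge\tau$, the definition of $\bar\gamma_t$ gives $D_t=-V_t^{-1}V_\tau\delta+D_t'$, where
$$D_t'=(\gamma_t-\gamma^*)-V_t^{-1}\sum_{\tau<s\le t}x_sx_s^\top(\gamma_{s-1}-\gamma^*).$$
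We claim that $\sum_{\tau\le t\le j^{19/4}}\|D_t'\|^2\lesssim j^{3/2}$.

On $[\tau,2\tau]$ we have $\|\gamma_t-\gamma^*\|^2\le C\log j/(Kj)=o(\|\delta\|^2)$. Hence $\|D_t\|\ge\|\delta\|/3$ there, and (11) gives $(t-\tau)/j\lesssim J_t$. In particular $j^2\lesssim J_{2\tau}$. Therefore
$$\sum_{\tau\le t\le j^{7/2}}\|\gamma_t-\gamma^*\|^2\lesssim\sum_{\tau\le t\le j^{7/2}}J_t^{-1}\lesssim j^{3/2}.$$
Hardy's inequality gives the same bound for $\sum\|D_t'\|^2$ on this range.

On $[j^{7/2},j^{19/4}]$, Lemma 3, Lemma 2(b) and the lower bound on $J_{2\tau}$ give
$$\|Z_t\|\lesssim j^{5/2}/t+\sqrt t/j^4.\tag{20}$$
Since also $\|V_t^{-1}V_\tau\delta\|\lesssim j^{5/2}/t$, the claim follows.

Now $\bar e_s=-\kappa_s^\top V_\tau\delta+O(\|D_{s-1}'\|)$. Insert this into (7). The main terms telescope, and the remainders are controlled by the claim and (11). For $\tau\le t\le j^{19/4}$ we get
$$J_tb_t=(V_\tau\delta)^\top(\eta_t-\eta_\tau)+\tilde O(j^{3/4}),\qquad \sqrt{J_t}=\|V_\tau\delta\|_{V_\tau^{-1}-V_t^{-1}}+\tilde O(j^{3/4}).$$
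Both errors are negligible compared with $\sqrt\tau\|\delta\|$, which is $j$ up to logarithmic factors.

Let $\varepsilon_n\to0$. By (13), (19) and the maximal inequality $\mathbb E\sup_{t\ge m}\|M_t'/t\|^2\le C/m$, we have $\sup_{t\ge\tau/\varepsilon_n}\sqrt\tau\|\eta_t\|=o_P(1)$. So, uniformly on $[\tau/\varepsilon_n,j^{19/4}]$,
$$J_t=(1+o_P(1))\frac{\tau w^2\Gamma^2}{4\beta_0^2j},\qquad W_t=\mathrm{sgn}(w)\frac{u^\top M_\tau}{\sqrt\tau}+o_P(1).\tag{21}$$

**Step 6: conclusion.** Let $\sigma^+$ be the first $t\ge2\tau$ with $t\ge J_t^{7/3}$, capped at $2\tau+\lceil j^5\rceil$. By Step 5, with probability tending to one $\sigma^+$ equals $j^{14/3}$ up to logarithmic factors. Monotonicity of $J$ then gives $\sigma^+=\lceil J_{\sigma^+}^{7/3}\rceil$.

Since $a^2w^2\Gamma^2/(4\beta_0^2j)=(2\pi\beta_0jw\mathcal I)^2$, (19) and (21) prove (a). The time $\sigma^+$ is resting by (20) and the normal limit of $W_{\sigma^+}$.

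Suppose now that $\log|w|$ is tight. Then $\log(\tau/j^3)$ is tight, and (21) gives the second claim in (b). At $t=\lfloor\varepsilon_nj^3\rfloor$, the left side of (18) is $o_P(j^{3/2})$. Since $L(v)>0$ almost surely for each $v>1$, this forces $v_t\to1$. The first claim then follows from (14). ∎

### 4.3. The limit law across epochs

Let $(N_k,E_k)$ be i.i.d. copies of
$$\Big(w,\ 2\log\frac{2\pi\beta_0|w|\,\mathcal I}{\nu H}\Big),\qquad w\sim\mathcal N(0,1)\text{ independent of }(\mathsf B,\mathsf R).$$
Apart from the shift $2\log(\beta_0/\nu)$, this law depends only on $d$.

**Theorem 2.** *For almost every $\theta_0$, there are integers $m_n\to\infty$ and, for each $n$, stopping times $\sigma_1<\sigma_2<\cdots$ with the following properties as $n\to\infty$. Write $j_k=J_{\sigma_k}$ and $w_k=W_{\sigma_k}$.*

*(a) With probability tending to one, $\frac34\le\frac{\log j_k}{2^{k-1}\log n}\le20$ for all $k\le m_n$.*

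*(b) Take $(N_k,E_k)$ independent of $j_1$. The bounded-Lipschitz distance between the laws of*
$$\big(\log j_1,\ (w_k,\ \log j_{k+1}-2\log j_k)_{k\le m_n}\big)\quad\text{and}\quad\big(\log j_1,\ (N_k,E_k)_{k\le m_n}\big)$$
*tends to zero.*

*(c) For all sequences $2\le k=k_n\le m_n$ and $\varepsilon_n\to0$, $(J_t/j_k,\,W_t-w_k)\to(1,0)$ in probability, uniformly over $j_{k-1}^3/\varepsilon_n\le t\le\varepsilon_nj_k^3$.*

*Proof.* Start from $\sigma_0$ in Lemma 4 and set $\sigma_{k+1}=\sigma_k^+$. We first treat a fixed number of epochs. Part (a) follows from $J_{\sigma_0}\sim\sigma_0^{3/7}$ and Proposition 1(a).

The bounded-Lipschitz distance is translation invariant. Proposition 1(a) therefore shows that the law of $(\log j_1,w_1)$ approaches the product of the law of $\log j_1$ and $\mathcal N(0,1)$. It also shows that, given $\mathcal F_{\sigma_k}$, the law of $(\log j_{k+1}-2\log j_k,\,w_{k+1})$ approaches the law of $(E_k,N_{k+1})$ given $N_k=w_k$.

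This kernel is continuous in total variation at each $w_k\ne0$. Indeed, the last zero of $Y$ is tight locally uniformly in $w\neq0$, and on bounded intervals the law of $Y$ is continuous in $w$ by the Cameron–Martin formula. Successive conditioning proves (b).

By a diagonal argument, these statements and the resting property remain true for some sufficiently slow $m_n\to\infty$. Then $w_{k-1}$ and $w_k$ are asymptotically normal along any sequence $2\le k\le m_n$. Proposition 1(b), applied at $\sigma_{k-1}$ and at $\sigma_k$, gives (c). ∎

The recursion doubles every past fluctuation of $\log j_k$. Hence a fixed horizon is unlikely to fall near a jump, which is the last ingredient for Theorem 1.

*Proof of Theorem 1.* Choose $m=m(T)\to\infty$ so slowly that $n=\lfloor T^{1/(3\cdot2^m)}\rfloor\to\infty$ and $m+2\le m_n$. By Theorem 2(a), with probability tending to one there is a unique index $k(T)\in\{m-3,\dots,m+2\}$ with
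$$j_{k(T)-1}^3<T\le j_{k(T)}^3.$$

In the limiting model of Theorem 2(b),
$$\log j_k=2^{k-1}\log j_1+\sum_{i<k}2^{k-1-i}E_i.$$
For a random variable $U$, let $Q_h(U)=\sup_c\Pr[|U-c|\le h]$. The Kolmogorov–Rogozin inequality states that $Q_h(\sum U_i)\le C\{\sum(1-Q_h(U_i))\}^{-1/2}$ for independent $U_i$. The $E_i$ are non-degenerate, because $H$ is non-degenerate and independent of $(w,\mathcal I)$. So $Q_h$ of the sum above tends to zero as $k\to\infty$, for every $h$. It follows that for every deterministic $c_T>0$,
$$\min_{m-4\le k\le m+2}|\log(j_k/c_T)|\to\infty\quad\text{in probability}.\tag{22}$$

Apply (22) with $c_T=T^{1/3}$. For some $\varepsilon_T\to0$, with probability tending to one, $j_{k(T)-1}^3/\varepsilon_T^2\le T\le\varepsilon_Tj_{k(T)}^3$. With $T'=\lceil\varepsilon_TT\rceil$, Theorem 2(c) gives
$$J_T/j_{k(T)}\to1,\qquad W_T-w_{k(T)}\to0,\qquad W_T-W_{T'}\to0.$$
Together with (22), this proves (b).

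By (22), the indicator of $\{k(T)=k,\ j_k\le c_T\}$ agrees with probability tending to one with a bounded Lipschitz function of $(\log j_{k-1},\log j_k)$. In the limiting model, $N_k$ is independent of these two variables. Apply Theorem 2(b) and sum over the six values of $k$. This proves (c), and omitting the condition $j_k\le c_T$ gives $W_T\overset d\to\mathcal N(0,1)$.

Finally, $V_T^{1/2}\eta_T=(M_T-M_{T'})/\sqrt T+o_P(1)$. The leading term is asymptotically $\mathcal N(0,I_d)$ and independent of $W_{T'}$. This proves (a). ∎

### 4.4. Construction of confidence intervals

**Theorem 3.** *Let $\alpha\in(0,1)$. For almost every $\theta_0$:*

*(a) The point-wise interval of Algorithm 1 has coverage tending to $1-\alpha$ at every $(p,x)$ with $p\ne x^\top\gamma^*$.*

*(b) The uniform band covers $f(\cdot,\cdot;\theta_0)$ on all of $[p_{\min},p_{\max}]\times\mathcal X$ with probability tending to $1-\alpha$.*

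*Moreover, fix $(p,x)$ and $c<1$. If an interval is never longer than $c$ times Wald's interval, then the limit inferior of its coverage is at most $2\Phi(cz_{\alpha/2})-1<1-\alpha$ at almost every $\theta_0$.*

*Proof.* (a) We have $J_T/T\to0$ and $\bar\gamma_T\to\gamma^*$. So (5) equals $-\mathrm{sgn}(p-x^\top\gamma^*)W_T+o_P(1)$, and Theorem 1 applies.

(b) The supremum of the absolute value of (5) is $\Psi_T(V_T^{1/2}\eta_T,W_T)$, where
$$\Psi_T(h,w)=\sup_{p,x}\frac{|x^\top V_T^{-1/2}h-sw|}{\sqrt{x^\top V_T^{-1}x+s^2}},\qquad s=\frac{p-x^\top\bar\gamma_T}{\sqrt{J_T}}.$$
The number $s_\alpha$ is the $(1-\alpha)$-quantile of $\Psi_T$ at an independent standard normal vector. By (A1) and (A2), each $x^\top\gamma^*$ is interior to the price range, so the range of $\sqrt T s$ grows to all of $\mathbb R$. The 1-Lipschitz functions $\Psi_T$ thus converge almost surely, locally uniformly, to
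$$\sup_x\big\{w^2+(x^\top h)^2/\|x\|^2\big\}^{1/2}.$$
At a standard normal vector, this limit has a continuous distribution function that is strictly increasing on $(0,\infty)$. The claim follows from Theorem 1(a).

For the last claim, use the measure $\mathbb Q$ defined in the supplement. Under $\mathbb Q$, given $\mathcal F_T$, the variable $f(p,x;\theta_0)$ is normal with variance $\hat\sigma_{px}^2$. The shorter interval thus has conditional coverage at most $2\Phi(cz_{\alpha/2})-1$.

Let $\Theta_1$ be a Borel subset of the interior of $\Theta$. By the proof of Lemma 1, the event $\{\theta_0\in\Theta_1\}$ lies in $\mathcal F_\infty$ up to a null set. Its indicator is therefore the $L^1$ limit of its conditional expectations. Hence
$$\mathbb Q[\text{cover},\ \theta_0\in\Theta_1]\le(2\Phi(cz_{\alpha/2})-1)\,\mathbb Q[\theta_0\in\Theta_1]+o(1).$$
Since $\Theta_1$ is arbitrary, Fatou's lemma completes the proof. ∎

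By Lemma 2(b), the length of the interval in (a) lies between $T^{-1/3}$ and $T^{-1/6}$ up to logarithmic factors. By Theorem 1(b), it has no deterministic rate. If $\nu^2$ is unknown, it can be replaced by the residual mean square, which is consistent by (10).

## 5. Conclusion and future directions

Greedy contextual pricing produces an amount of information that cannot be predicted to within any constant factor. Even so, fixed-design intervals for the demand function are asymptotically exact. The noise that determines when the seller learns is asymptotically independent of the error left after learning.

The results have three limitations. They exclude a null set of parameters and assume Gaussian noise. They give no rate for the coverage error, and the proof suggests slow convergence because there are only about $\log\log T$ epochs. They also require i.i.d. arrivals, whereas the under-coverage reported by Wang et al. (2020) occurs with contexts driven by past demand shocks. A natural next question is which forms of context feedback preserve the independence in (19).

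## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

den Boer AV, Zwart B (2014). Simultaneously learning and optimizing using controlled variance pricing. *Management Sci.* 60.

Deshpande Y, Mackey L, Syrgkanis V, Taddy M (2018). Accurate inference for adaptive linear models. *ICML*.

Keskin NB, Zeevi A (2014). Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Oper. Res.* 62.

Khamaru K, Deshpande Y, Lattimore T, Mackey L, Wainwright MJ (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Khamaru K, Zhang CH (2024). Inference with the upper confidence bound algorithm. Preprint.

Kumar PR (1990). Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Trans. Automat. Control* 35.

Lai TL, Robbins H (1982). Iterated least squares in multiperiod control. *Adv. Appl. Math.* 3.

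Lai TL, Siegmund D (1983). Fixed accuracy estimation of an autoregressive parameter. *Ann. Statist.* 11.

Lai TL, Wei CZ (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.

Liu Z (2026). Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.

Papanicolaou GC, Stroock DW, Varadhan SRS (1977). Martingale approach to some limit theorems. *Duke Turbulence Conference*.

Qiang S, Bayati M (2016). Dynamic pricing with demand covariates. arXiv:1604.07463.

Robbins H, Siegmund D (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*.

Shen Z, Zenati H, Kallus N, Gretton A, Khamaru K, Bibaut A (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

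Sternby J (1977). On consistency for the method of least squares using martingale theory. *IEEE Trans. Automat. Control* 22.

Wang Y, Chen X, Chang X, Ge D (2020). Uncertainty quantification for demand prediction in contextual dynamic pricing. arXiv:2003.07017.

Woodroofe M (1989). Very weak expansions for sequentially designed experiments: linear models. *Ann. Statist.* 17.

# Proofs of Statements

Let $\mathbb Q$ be the law of the model when $\theta_0\sim\mathcal N(0,G_0^{-1})$. Under $\mathbb Q$, given $\mathcal F_t$, we have $\theta_0\sim\mathcal N(\hat\theta_t,G_t^{-1})$. Equivalently, $\eta_t\sim\mathcal N(0,V_t^{-1})$ and $b_t\sim\mathcal N(0,1/J_t)$ independently. Given $\mathcal F_{t-1}$ and $x_t$, the innovation $\epsilon_t$ is centered normal with bounded variance. By Fubini's theorem, a $\mathbb Q$-almost sure statement holds almost surely at almost every $\theta_0$, and conversely.

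## EC.1. Proof of Lemma 1

Fix an interior $\theta_0$ and let $\psi=G_t(\tilde\theta_t-\hat\theta_t)$. Since $\tilde\theta_t$ is the $G_t$-projection of $\hat\theta_t$ onto $\Theta$, we have $\psi^\top(\theta-\tilde\theta_t)\ge0$ for all $\theta\in\Theta$. Taking $\theta=\theta_0-c\psi/\|\psi\|$ gives
$$c\|\psi\|\le\psi^\top(\theta_0-\tilde\theta_t)\le\|\hat\theta_t-\theta_0\|_{G_t}^2=O(\log t).$$
The first block of $\psi$ is $V_t\{(\tilde\mu_t-\hat\mu_t)-(\tilde\beta_t-\hat\beta_t)\bar\gamma_t\}$. Hence
$$\mu_0+\eta_t=(\beta_0+\tilde\beta_t)\bar\gamma_t+Z_t+O(\log t/t),\tag{EC.1}$$
with no remainder when $\hat\theta_t\in\Theta$.

Suppose $J_\infty<\infty$. Then $\sum e_t^2<\infty$, and Lévy's conditional Borel–Cantelli lemma gives $\sum\|Z_t\|^2<\infty$. By (7), $\bar\gamma_t$ has a limit, and $\|\bar\gamma_t-\bar\gamma_\infty\|\le C\sum_{s>t}|e_s|/s$. This sequence is square summable by the dual Hardy inequality.

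Apply $\Pi$ to (EC.1), noting that $\Pi\mu_0=0$. Since $\eta_t\to0$, we get $\Pi\bar\gamma_\infty=0$, and then $\sum\|\Pi M_t\|^2/t^2<\infty$.

This has probability zero. Otherwise the sum is bounded on an event $\mathcal E$ of positive probability. As $d\ge2$, the central limit theorem gives $\mathbb E[\mathbf 1_{\mathcal E}\|\Pi M_t\|^2]\ge ct$ for large $t$, a contradiction.

So $J_t\to\infty$ and $G_t^{-1}\to0$ almost surely at every interior $\theta_0$. Under $\mathbb Q$, the martingale $\hat\theta_t$ has a limit $\hat\theta_\infty$, and
$$\mathbb E_{\mathbb Q}[\|\theta_0-\hat\theta_\infty\|^2\mid\mathcal F_\infty]=\lim_t\mathrm{tr}\,G_t^{-1}.$$
Hence $\hat\theta_\infty=\theta_0$ on $\{G_t^{-1}\to0\}$. ∎

## EC.2. Proof of Lemma 2

**(a)** Let $n$ and $j\ge1$ be powers of two, with $n$ large. Consider any interval $(a,b]\subset(n,2n]$ on which $j\le J_s<2j$. All sums below run over this interval. By (9) and $j\le Cn$, we have $\sum g_s^2\le Cn^2/j$.

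Let $\Psi''(x)=1/(1+|x|)$ and $\Psi'(0)=0$, so that $|\Psi'(X_s)|\le C\log n$. Taylor's formula and (11) give
$$\frac12\sum\frac{(\Delta X_s)^2}{1+|X_{s-1}|+|\Delta X_s|}\le\Psi(X_b)-\Psi(X_a)-\sum\Psi'(X_{s-1})\Delta X_s\lesssim\frac n{\sqrt j}.$$
Each denominator is $\tilde O(j+n\|Z_{s-1}\|)$, and $g_s^2\ge c(n/j)^2(x_s^\top Z_{s-1})^2-1$. Therefore
$$\sum\frac{(x_s^\top Z_{s-1})^2\min(\epsilon_s^2,1)}{j/n+\|Z_{s-1}\|}\lesssim j^{3/2}.$$
Each term is at most $C\|Z_{s-1}\|$. Since $\epsilon_s$ is conditionally normal with unit variance, the conditional mean of the term is at least
$$\frac{c\|Z_{s-1}\|^2}{j/n+\|Z_{s-1}\|}\ge c(\|Z_{s-1}\|-j/n).$$
The martingale deviation is $\tilde O((1+\sum\|Z_{s-1}\|^2)^{1/2})=\tilde O(\sqrt j)$. Thus $\sum\|Z_{s-1}\|\lesssim j^{3/2}$. Apart from an initial segment, $O(\log t)$ such intervals cover $[1,t]$, which proves (a).

**(b)** For $n$ a power of two, choose an $\mathcal F_n$-measurable unit vector $v\perp\bar\gamma_n$. By (EC.1) and (7), for large $n$,
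$$\sum_{n\le t<2n}|v^\top(\mu_0+\eta_t)|\le C\sum_{n\le t<2n}\|Z_t\|\lesssim J_{2n}^{3/2}.$$
Condition on $\mathcal F_n$ and on all contexts. For $3n/2\le t<2n$, the variable $v^\top(\mu_0+\eta_t)$ is normal with variance $v^\top V_t^{-1}(V_t-V_n)V_t^{-1}v\ge c/n$. Its absolute value is thus below $n^{-1/2}\log^{-2}n$ with probability $O(\log^{-2}n)$.

By Markov's inequality and the Borel–Cantelli lemma, eventually this happens for at most half of these $t$. Hence $\sqrt n\lesssim J_{2n}^{3/2}$, which gives the lower bound.

It follows that $|b_t|+\|\gamma_t-\gamma^*\|\lesssim t^{-1/6}$. Now (6) with $\gamma=\gamma^*$ gives $J_t+t\|\bar\gamma_t-\gamma^*\|^2\lesssim t^{2/3}$.

**(c)** Start from
$$V_t(\bar\gamma_t-\gamma^*)=\sum_{s\le t}x_sx_s^\top(\gamma_{s-1}-\gamma^*)-V_0\gamma^*.$$
Replacing $V_t$ by $tI$ and $x_sx_s^\top$ by $I$ costs $\tilde O(t^{1/3})$. Applying $\Pi$ and using (4),
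$$t\,\Pi\bar\gamma_t=\sum_{s<t}\frac{\Pi\eta_s+b_s\Pi\bar\gamma_s}{2\tilde\beta_s}+\tilde O(t^{1/3}).$$
Substituting $\|\Pi\bar\gamma_s\|\lesssim s^{-1/6}$ improves this bound to $s^{-1/3}$, and a second substitution improves it to $s^{-1/2}$. Hence
$$2\beta_0t\,\Pi\bar\gamma_t=\sum_{s<t}\Pi M_s/s+\tilde O(t^{1/3}).$$
By (8), $r_t=\Pi\eta_t-(2\beta_0+b_t)\Pi\bar\gamma_t$, which proves (c). ∎

## EC.3. Proof of Lemma 3

Let $\varrho_t=\sqrt t\log^ct$ with $c$ large, and let $U_t=(X_t^2+\varrho_t^2)^{1/2}$. Call $t$ *regular* if
$$\hat\theta_t\in\Theta,\qquad J_t\ge t^{1/4},\qquad \|V_t/t-I\|\le\tfrac12,\qquad t\|Z_t\|\le C_0U_t.$$
This condition depends only on the data.

We have $X_t=z_tu_0^\top V_tu+O(t\|r_t\|)$ and $u_0^\top V_tu\ge tp_{\min}/\Gamma-O(1)$. Also $\|r_t\|\lesssim t^{-1/2}$ by Lemma 2(c). So there is a constant $C_0$, independent of $\theta_0$, for which all large $t$ are regular, $\mathbb Q$-almost surely on the event that $\theta_0$ is interior.

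For real $X,\Delta$ and $U=(X^2+\varrho^2)^{1/2}$, rationalizing gives
$$\sqrt{(X+\Delta)^2+\varrho^2}-U-\frac{X\Delta}U\le\frac{\varrho^2\Delta^2}{U^3}+2|\Delta|\,\mathbf 1\{|\Delta|>U/2\}.$$
Suppose $t-1$ is regular, and take $\Delta=g_t\epsilon_t$. Under $\mathbb Q$ this is conditionally centered and normal. Moreover,
$$|g_t|\le1+CU_{t-1}/J_{t-1}\le Ct^{-1/4}U_{t-1},\qquad U_{t-1}\le Ct.$$
The indicator term therefore has conditional mean $O(te^{-c'\sqrt t})$. Adding the change in $\varrho_t$, we obtain
$$\mathbb E_{\mathbb Q}[\Delta U_t\mid\mathcal F_{t-1}]\le\Delta\varrho_t+C\Big(\frac1{\varrho_{t-1}}+\frac{\varrho_{t-1}}{J_{t-1}^2}\Big)\le C(\log^ct)\,\Delta A_t.$$

The sequence $A_t\ge\sqrt t$ is predictable and increasing. Consider $U_t/(A_t\log^{c+2}A_t)$ from a fixed large time $t_0$, stopped at the first irregular time. Its conditional mean increments are at most $C\Delta A_t/(A_t\log^2A_t)$, which is summable.

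A nonnegative adapted process whose conditional mean increments have a summable nonnegative upper bound converges almost surely (Robbins and Siegmund 1971). Taking the union over $t_0$ gives $U_t\lesssim A_t$, and hence $t\|Z_t\|\lesssim A_t$. ∎

## EC.4. Proof of Lemma 4

Lemma 2(b) gives $A_t\lesssim t^{5/6}$, which we use throughout.

*Information is sometimes low.* For all large $n$, some power of two $m\in[n,n^4]$ satisfies $J_m\le m^{0.41}$. Otherwise $J_t\ge(t/2)^{0.41}$ on $[2n,n^4]$, and so $A_t\lesssim t^{0.68}$ on $[n^2,n^4]$. Lemma 3 would then give
$$J_{n^4}\lesssim J_{n^2}+\sum_{t\le n^4}t^{-0.64}\lesssim n^{1.44}.$$
This contradicts $J_{n^4}\ge(n^4/2)^{0.41}$.

*It then rises.* We have
$$2\beta_0(\gamma^*-\bar\gamma_m)=(\hat\mu_m-2\hat\beta_m\bar\gamma_m)-\eta_m+b_m\bar\gamma_m.$$
Under $\mathbb Q$, condition on $\mathcal F_m$ and $\eta_m$. This vector has norm below $\|\bar\gamma_m\|J_m^{-1/2}\log^{-2}m$ with probability at most $\log^{-2}m$. By the Borel–Cantelli lemma and $\bar\gamma_m\to\gamma^*\neq0$, we get $1/J_m\lesssim\|\bar\gamma_m-\gamma^*\|^2$ along powers of two.

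Let $n_1=\lceil m^{5/4}\rceil$. By (11), some $t\in[n_1/2,n_1)$ has $\|D_t\|^2\lesssim J_{n_1}/n_1$. Write
$$\bar\gamma_m-\gamma^*=(\bar\gamma_m-\bar\gamma_t)-D_t+(\gamma_t-\gamma^*).$$
By (6) and Lemma 2(b), $m^{-0.41}\lesssim J_{n_1}/m+m^{-5/12}$. Since $5/12>0.41$, this gives $m^{0.59}\lesssim J_{n_1}$.

*It then rests.* Let $t$ be the first time from $n_1$ on with $t\ge J_t^{7/3}$. The first step, applied at $n_1$, gives $t\le n_1^4$. Also $m^{1.376}\lesssim J_{n_1}^{7/3}\le t$. So $t>n_1$, and monotonicity of $J$ gives $t=\lceil J_t^{7/3}\rceil$.

On $[n_1,t)$ we have $J_s>s^{3/7}$. Hence
$$A_t\lesssim n_1^{5/6}+t^{9/14}\lesssim t^{0.758}.$$
By Lemma 3, $\|Z_t\|\lesssim t^{-0.242}\le J_t^{-0.564}$.

Let $\sigma(n)$ be the first time from $n$ on that satisfies the first two conditions for resting. This stopping time depends only on the data, and we have shown that $\sigma(n)\le16n^{20}$ for large $n$. Under $\mathbb Q$, on $\{\sigma(n)<\infty\}$, the variable $W_{\sigma(n)}$ is standard normal. By the Borel–Cantelli lemma, $|W_{\sigma(n)}|\ge\log^{-2}n$ for all large powers of two.

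Finally, take $\sigma_0^{(n)}=\min\{\sigma(n'),n^{21}\}$, where $n'$ is the power of two in $[n,2n)$. ∎
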